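\documentclass{llncs}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\PP}{{\cal P}}
\newcommand{\LC}{{\cal LC}}
\newcommand{\sur}{\mathrm{sur}}
\newcommand{\hf}{\tfrac12}

\begin{document}

\title{The Least-core and Nucleolus of\\ Multi-terminal Flow Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
Flow games and matching games are two classical models in which the nucleolus can be computed efficiently. We study a common generalization of their undirected, unweighted versions. An undirected network with unit edge capacities serves any number of terminals, each of which is either unlimited or has finitely many unit ports. Every edge and every such port is a player, and a coalition earns the maximum number of disjoint routes between distinct terminals that it can provide. The model contains Mader's problem of packing edge-disjoint $T$-paths, and its core may be empty. We characterize the least-core by mixtures of half-integral covers with odd sets. We then prove that the nucleolus can be computed in deterministic polynomial time, whether or not the core is empty.
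\end{abstract}

\section{Introduction}

When several owners operate a network together, they have to agree on a division of its revenue. The core consists of the divisions that no coalition can improve on. If it is empty, the least-core minimizes the largest complaint, and the nucleolus goes on to minimize the second largest, the third, and so on. Their computational complexity is itself a criterion for accepting these solutions \cite{DP}.

This paper is about \emph{multi-terminal flow games} (MF-games). A number of terminals are attached to an undirected network, and each route between two different terminals earns one unit. The edges have unit capacity. A terminal may also be limited to a finite set of ports, each serving one route. The players are the edges and the ports.

Our starting point is the work of Fang, Li, Shan and Sun \cite{FLSS} on path cooperative games (PC-games), in which a coalition wins if it connects a source to a sink. They used the fact that the superadditive cover of a PC-game is a flow game of Kalai and Zemel \cite{KZ}. This gives the least-core as the scaled convex hull of the minimum cuts, and reduces the nucleolus to the algorithms for flow games \cite{PRB,DFS}. The reduction depends on the flow game having a nonempty core. With three terminals this already fails: the max-flow min-cut theorem is replaced by Mader's theorem \cite{MaderE}, in which odd sets play a role.

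Efficient algorithms for the nucleolus of games with an empty core are known in several other settings. Kern and Paulusma \cite{KP} treated cardinality matching games, and K\"onemann, Pashkovich and Toth \cite{KPT} treated weighted ones. Recently, Lu, Xiao and Fang \cite{LXF} settled two-terminal simple flow games with public arcs. The general methods of \cite{KT,EE} require a dynamic program for the minimum excess, or an algorithm that minimizes the excess outside a given subspace. To our knowledge, none of this work covers the packing of paths among many terminals.

We prove two main results.
\begin{itemize}
\item The least-core of an MF-game consists of the optimal mixtures of \emph{covers}. A cover is a half-integral vector together with disjoint odd sets (Theorem~\ref{thm:lc}).
\item The nucleolus of an MF-game is determined by an explicit list of polynomially many affine functions, and can be computed in polynomial time (Theorems~\ref{thm:list} and \ref{thm:nuc}).
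\end{itemize}
Thus one algorithm covers undirected simple flow games without public edges, cardinality matching games, and the games defined by Mader's edge-disjoint $T$-paths. We do not treat directed networks, public edges of finite capacity, or players who own inner vertices.

We start from Karzanov's min--max theorem for $T$-paths of minimum cost \cite{Kar}. Its dual solutions may involve nested odd sets. The key observation is that at a least-core point, all players with a positive payoff are used with the \emph{same} probability by a suitable random optimal packing. A counting argument then removes all nesting, and also all payoff from the edges inside the odd sets. What remains outside these sets is a single-commodity flow problem.

Section 2 collects definitions and tools. Section 3 introduces MF-games and describes their core. The least-core is treated in Section 4 and the nucleolus in Section 5.

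\section{Preliminaries}

A cooperative game $\Gamma=(N,\gamma)$ has a set $N$ of $n$ players and a function $\gamma:2^N\to\mathbb R$ with $\gamma(\emptyset)=0$. In our games single players have value zero. An \emph{imputation} is therefore a vector $x\ge0$ with $x(N)=\gamma(N)$, where $x(S)=\sum_{i\in S}x_i$. The \emph{excess} of $S$ is $e(x,S)=x(S)-\gamma(S)$.

\subsubsection{Core and least-core.}
The \emph{core} is the set of imputations without a negative excess. The \emph{least-core} $\LC(\Gamma)$ is the set of imputations maximizing $\min_{S\subseteq N}e(x,S)$, and the maximum is the \emph{$\LC$-value}. We allow $S=\emptyset$, so a nonempty core equals the least-core.

\subsubsection{Nucleolus.}
Given a finite family of functions on a polytope, sort their values at each point in non-decreasing order. A \emph{lexicographic maximizer} is a point at which this vector is lexicographically largest. The \emph{nucleolus} $\eta(\Gamma)$ is the unique lexicographic maximizer of the excesses over the imputations \cite{Sch}. It lies in the least-core.

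The following lemma is a form of the characterization-set principle \cite{Hub,GGZ}. Comparing two families through integer combinations in both directions is also the method of Liu, Xiao and Fang \cite{LiuXF}.

\begin{Lemma}\label{lem:lex}
Let ${\cal A},{\cal B}$ be finite families of affine functions that are nonnegative on a polytope $F$, each family separating the points of $F$. Suppose that on $F$ every member of either family is a sum of members of the other (with repetition) and a nonnegative constant. Then both families have the same unique lexicographic maximizer.
\end{Lemma}

\begin{proof}
Suppose that $x$ is a maximizer for ${\cal B}$ and $x'\ne x$ is one for ${\cal A}$. Call $f$ \emph{varying} if $f(x)\ne f(x')$. A varying function has a varying summand. Hence the least value $m$ taken by a varying function at $x$ or $x'$ is the same for both families. At $(x+x')/2$ all varying functions exceed $m$. By optimality, no varying member of ${\cal B}$ equals $m$ at $x$, and no varying member of ${\cal A}$ equals $m$ at $x'$. So some varying $f\in{\cal A}$ has $f(x)=m$. It has a varying summand in ${\cal B}$ of value at most $m$ at $x$, a contradiction.\qed
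\end{proof}

\subsubsection{Packing paths.}
Let $H=(W,L)$ be an undirected multigraph and $R\subseteq W$. An \emph{$R$-path} joins two distinct vertices of $R$. A \emph{fragment} is a pair $\phi=(X,U)$ with $X\subseteq W\setminus R$, $U\subseteq\delta(X)$ and $|U|$ odd. The vector $\chi_\phi$ is $1$ on $U$, $-1$ on $\delta(X)\setminus U$, and $0$ elsewhere.

\begin{Lemma}[Karzanov \cite{Kar}]\label{lem:kar}
Let $a\in\mathbb R^L_+$ and $M\ge0$. The maximum of $\sum_P(M-a(P))$ over families of edge-disjoint $R$-paths equals the minimum of
$$\alpha(L)+\sum_{\phi=(X,U)}\beta_\phi(|U|-1)$$
over all $\alpha,\beta\ge0$ such that $a+\alpha+\sum_\phi\beta_\phi\chi_\phi$ is nonnegative and gives every $R$-path length at least $M$. For rational data, an optimal family can be found in polynomial time.
\end{Lemma}

Given disjoint classes of vertices in a graph, an \emph{${\cal S}$-path} joins vertices of two different classes.

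\begin{Lemma}[Mader \cite{MaderV}; see Chapter 73 of \cite{Schr}]\label{lem:mader}
The maximum number of vertex-disjoint ${\cal S}$-paths equals the minimum of $|W_0|+\sum_{i\ge1}\lfloor|B_i|/2\rfloor$. The minimum is over all partitions $W_0,W_1,\dots$ of the vertices such that every ${\cal S}$-path meets $W_0$ or uses an edge inside some $W_i$. Here $B_i$ consists of the vertices of $W_i$ that lie in a class or have a neighbor outside $W_0\cup W_i$.
\end{Lemma}

We also use standard consequences of the ellipsoid method \cite{GLS}. For a linear program with a polynomial-time separation algorithm, one can compute in polynomial time an optimal dual solution of polynomial support, and optimal points that affinely span the optimal face.

\section{Multi-terminal Flow Game and Its Core}

A \emph{network} consists of an undirected multigraph $G=(V,E)$ and a set $T$ of \emph{terminals}, disjoint from $V$. Each terminal $t$ has a set $A(t)\subseteq V$ of \emph{access points}. The pairs $tv$ with $v\in A(t)$ are called \emph{arcs}. A terminal is either \emph{limited}, with a nonempty list of private ports, or \emph{unlimited}, with one public port. Edges, ports and arcs are all called \emph{links}.

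A \emph{half-route} from $s\in T$ to $v\in V$ consists of a port of $s$, an arc $su$, and a path of $G$ from $u$ to $v$, possibly without edges. Adding an arc $tv$ with $t\ne s$ and a port of $t$ gives a \emph{route} with \emph{ends} $s$ and $t$. A \emph{packing} is a family of routes that uses no edge and no private port twice. Arcs and public ports may be used any number of times.

\begin{Definition}{\bf (Multi-terminal flow game, MF-game)}
The MF-game $\Gamma=(N,\gamma)$ of a network is defined as follows.
\begin{enumerate}
\item $N$ is the set of edges and private ports.
\item $\gamma(S)$ is the maximum size of a packing that uses only players from $S$.
\end{enumerate}
The \emph{multi-terminal PC-game} has characteristic function $\min\{\gamma(S),1\}$.
\end{Definition}

Put $\nu=\gamma(N)$. We assume throughout that $\nu\ge1$ and that every route contains at least two players. A route without players would make $\gamma$ infinite. A player who forms a route alone adds exactly one to every coalition, and can be paid one and removed.

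The model has two familiar special cases.
\begin{itemize}
\item Let all terminals be unlimited, with one access point each. Then $\gamma(S)$ is the maximum number of edge-disjoint paths in $S$ between distinct terminals. For $|T|=2$ this is the undirected simple flow game.
\item Given a graph $K$, take $T=V(K)$, $V=E(K)$ and $E=\emptyset$. Give each $t$ one port, and let $A(t)$ be the set of edges of $K$ at $t$. This is the cardinality matching game on $K$.
\end{itemize}

Payoff vectors are extended by zero to all links. For a vector $w$ on the links, $w(P)$ is its sum over a route $P$, and $w(\PP)=\sum_{P\in\PP}w(P)$. Let $\nu^*$ be the minimum of $x(N)$ over all $x\ge0$ with $x(P)\ge1$ for every route. By duality, $\nu^*$ is the maximum size of a fractional packing. The core has the form usual for packing games \cite{DIN}.

\begin{Proposition}\label{prop:core}
The core of an MF-game is the set of imputations with $x(P)\ge1$ for every route $P$. It is nonempty if and only if $\nu=\nu^*$.
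\end{Proposition}

\begin{proof}
The inequalities are necessary. Summing them over a maximum packing in $S$ gives $x(S)\ge\gamma(S)$. The second statement follows since $\nu^*\ge\nu$.\qed
\end{proof}

For a star with three edges and an unlimited terminal at each leaf, $\nu=1$ and $\nu^*=3/2$. The reason for the gap is parity, which we now describe in general.

Let $X$ be a set of vertices and limited terminals. Let $\delta(X)$ consist of the edges and arcs with exactly one end in $X$, and the ports of the terminals in $X$. Let $U(X)$ be the set of players in $\delta(X)$, and call $X$ \emph{odd} if $|U(X)|$ is odd. Define $\chi_X$ to be $1$ on $U(X)$, $-1$ on the arcs of $\delta(X)$, and $0$ elsewhere. Every route contains an even number of links of $\delta(X)$. Hence $\chi_X(P)$ is even, and
\begin{equation}\label{eq:odd}
\chi_X(\PP)\le|U(X)|-1\quad\mbox{for every odd set $X$ and every packing $\PP$.}
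\end{equation}

\section{Least-core of MF-Games}

For $x\ge0$ put $\varphi(x)=\max_{\PP}(|\PP|-x(\PP))$, and call a packing \emph{optimal} if it attains the maximum. The minimum excess at $x$ is $-\varphi(x)$. So the least-core is given by the linear program
\begin{equation}\label{eq:lp}
\begin{array}{ll}
\min&\ \varphi\\
\mbox{s.t.}&\left\{\begin{array}{ll}
x(\PP)+\varphi\ge|\PP|&\quad\mbox{for every packing }\PP\\
x(N)=\nu,\quad x\ge0.
\end{array}\right.
\end{array}
\end{equation}

To apply Lemma~\ref{lem:kar}, form a graph on $V\cup T\cup R$, where $R=\{\hat t:t\in T\}$. It contains the edges of $G$ and the arcs, and each port of $t$ joins $t$ to $\hat t$. Replace each arc and each public port by at least $n$ parallel copies. Give the arcs cost $1$ and the other links cost $x$, and put $M=3$. The $R$-paths with two arcs are the routes, and all others cost at least $4$. Thus the maximum in Lemma~\ref{lem:kar} is $\varphi(x)$, and (\ref{eq:lp}) can be separated in polynomial time. Our aim is to describe its solutions.

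\subsubsection{Uniform pairs.}
Let $\mu$ be a probability distribution on packings. The \emph{load} $y_f$ of a link $f$ is the expected number of times it is used. A packing, route or link is \emph{loaded} if it occurs with positive probability. We call $(x,\mu)$ a \emph{uniform pair} if $x\ge0$, all loaded packings are optimal, and for some $0<p<1$,
$$y_e\le p\quad(e\in N),\qquad y_e=p\quad\mbox{whenever }x_e>0 .$$
We write $q=1-p$. Note that every player is avoided by some loaded packing.

\begin{Lemma}\label{lem:mu}
One can compute in polynomial time a distribution $\mu$ such that $(x,\mu)$ is a uniform pair for every $x\in\LC(\Gamma)$.
\end{Lemma}

\begin{proof}
The dual of (\ref{eq:lp}) maximizes $\mathbb E|\PP|-p\nu$ over all distributions and numbers $p$ with $y_e\le p$ for $e\in N$. If the optimum is positive, then $0<p<1$ because $|\PP|\le\nu$, and complementary slackness gives the claim. If it is zero, take a maximum packing and the empty packing with probability $1/2$ each. At a core point both are optimal, and the first contains every player with a positive payoff.\qed
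\end{proof}

Fix a uniform pair. A \emph{certificate} assigns weights $\beta_X\ge0$ to the odd sets so that, for $\ell=x+\sum_X\beta_X\chi_X$,
$$\ell(P)\ge1\ \mbox{ for every route }P,\qquad\sum_X\beta_X(|U(X)|-1)=\varphi(x).$$

\begin{Lemma}\label{lem:cert}
A certificate exists.
\end{Lemma}

\begin{proof}
In the graph above, take so many parallel copies that, when they are chosen at random, each has load less than $\min\{p,q\}$. Among the optimal solutions $(\alpha,\beta)$ in Lemma~\ref{lem:kar}, choose one minimizing $\sum\beta_\phi$. All loads are less than one, so $\alpha=0$ by complementary slackness.

For a fragment $(X,U)$, give a link $f$ the \emph{share} $1-y_f\ge q$ if $f\in U$, and the share $y_f$ if $f\in\delta(X)\setminus U$. As in (\ref{eq:odd}), the shares of a fragment sum to at least $1$. They sum to exactly $1$ for fragments in the support of $\beta$.

Let $\phi=(X,U)$ and $\phi'=(X',U')$ be in the support. Call a link a \emph{conflict} if $\chi_\phi$ and $\chi_{\phi'}$ have opposite signs on it. Its two shares sum to $1$, so there are at most two conflicts.

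If there are two, all other shares vanish. Then $|U|=|U'|=1$ and $\chi_\phi+\chi_{\phi'}\le0$, so both weights can be decreased.

If there is one, put $C=\delta(X)\cap\delta(X')$. Then $\phi''=(X\triangle X',(U\cup U')\setminus C)$ is a fragment. Its shares sum to at least $1$, so the other links of $C$ have share zero and lie outside $U\cup U'$. Hence $\chi_{\phi''}\ge\chi_\phi+\chi_{\phi'}$, and the objective coefficient of $\phi''$ is $(|U|-1)+(|U'|-1)$. We can decrease $\beta_\phi$ and $\beta_{\phi'}$ by a small $\epsilon$ and increase $\beta_{\phi''}$ by $\epsilon$.

Both changes contradict the choice of $\beta$, so there are no conflicts. A fragment with $|U|=1$ can now be dropped: it contributes at most zero to each path, and all link lengths stay nonnegative. So $|U|\ge3$ in the support.

A link of $U$ therefore has load at least $2q$, and is a player. A link of $\delta(X)\setminus U$ has positive cost, because there are no conflicts and its length is nonnegative. Its load is at most $1-3q<p$, so it is an arc. Thus $X$ is an odd set with $U=U(X)$. Subtracting the cost of the two arcs from each route gives a certificate.\qed
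\end{proof}

Among all certificates, fix one that minimizes $\sum\beta_X|X|$ and, subject to this, maximizes $\sum\beta_X|X|^2$. Call the sets with $\beta_X>0$ \emph{blossoms}. The \emph{surplus} of a packing is $\sur(\PP)=x(\PP)-|\PP|+\varphi(x)$. It satisfies
\begin{equation}\label{eq:sur}
\sur(\PP)=\sum_{P\in\PP}(\ell(P)-1)+\sum_X\beta_X\big(|U(X)|-1-\chi_X(\PP)\big).
\end{equation}
All terms are nonnegative, and they vanish for loaded packings.

Put $z_f=1-y_f$ on players and $z_f=y_f$ on arcs. Then $z(\delta(X))\ge1$ for odd sets, with equality for blossoms. More precisely, a loaded packing has exactly one \emph{defect} at a blossom $X$: either an unused player of $U(X)$, or a single use of an arc of $\delta(X)$. The defect is $f$ with probability $z_f$. As before, $|U(X)|\ge3$, so all players of $U(X)$ are loaded.

\begin{Lemma}
Any two blossoms are disjoint or nested.
\end{Lemma}

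\begin{proof}
Suppose that $X,X'$ are neither. One of the pairs $(X\cap X',X\cup X')$ and $(X\setminus X',X'\setminus X)$ consists of odd sets $Y,Y'$. As multisets, $\delta(X)+\delta(X')=\delta(Y)+\delta(Y')+2C$ for some set $C$ of links. Comparing $z$-values gives $z(C)=0$, so $C$ contains only arcs. Moving a small weight from $X,X'$ to $Y,Y'$ therefore gives a certificate. It contradicts the second choice for the first pair, and the first choice for the second pair.\qed
\end{proof}

\subsubsection{Placing the network on a star.}
Let $D_t(v)$ be the least $\ell$-length of a half-route from $t$ to $v$. Edges have nonnegative length, so $D_s(v)+D_t(v)\ge1$ for $s\ne t$. Put
$$h(v)=\max\{0,\ \hf-\min_tD_t(v)\}.$$
If $h(v)>0$, the minimizing terminal is unique, and we call it the \emph{color} of $v$. We regard $v$ as the point of depth $h(v)$ on the branch of its color, in a star with one branch for each terminal. Put $h_t(v)=h(v)$ if $v$ has color $t$, and $h_t(v)=-h(v)$ otherwise.

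For a terminal $t$, let $h(t)$ be $\hf$ minus the least $\ell$-length of a port of $t$. This number may be negative. A vertex or terminal is \emph{central} if its $h$-value is zero. Define
$$\lambda(\mbox{port of }t)=\hf-h(t),\qquad\lambda(tv)=h(t)-h_t(v),$$
and for an edge $uv$ let $\lambda(uv)$ be the distance of $u$ and $v$ in the star.

For any choice of depths and colors, the triangle inequality gives $\lambda(P)\ge1$ for every route $P$. If $P$ has ends $s,t$, equality holds exactly when its vertices move monotonically along the line formed by the branches of $s$ and $t$, from the side of $s$ to the side of $t$.

The definition of $h$ gives $\ell\ge\lambda$. Loaded routes have $\ell$-length $1$, so they are monotone, and $\ell=\lambda$ on loaded links. Unloaded edges and ports have $\ell=0$. Hence $\ell=\lambda$ on all edges and ports.

The next proposition is the main step.

\begin{Proposition}\label{prop:flat}
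The blossoms are pairwise disjoint, and all their elements are central. If a component of $G$ lies in a blossom, it contains an access point of a terminal of that blossom.
\end{Proposition}

\begin{proof}
A component violating the last statement could be removed from its blossom $X$ without decreasing $\chi_X$ or changing $U(X)$.

Suppose that the first statement fails. Take a minimal blossom $Y$ that has a noncentral element or properly contains a blossom. The blossoms $X_1,\dots,X_r$ properly inside $Y$ are disjoint and consist of central elements. Write $U=U(Y)$ and
$$\psi=\sum_i\chi_{X_i},\qquad w=\sum_i(|U(X_i)|-1).$$

Increase $|h|$ by a small $\epsilon>0$ at every noncentral element of $Y$. This changes $\lambda$ to $\lambda+\epsilon\kappa$. Edges of $\delta(Y)$ have positive length, so loaded routes stay monotone. Thus $\kappa(\PP)=0$ for every loaded packing.

\smallskip\noindent\emph{Step 1: the vector $\kappa$.}
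An edge inside $Y$ has $\kappa=1$ if exactly one end is central, $\kappa=2$ if its ends have two different colors, and $\kappa=0$ otherwise. An edge of $U(X_i)$ has positive length, so exactly one of its ends is central. Hence $\rho=\kappa-\psi$ is nonnegative on the edges inside $Y$, and $\rho_e>0$ implies $x_e=\ell_e>0$. Set $\rho=0$ on all other links, and let $m=\sum_e\rho_e$.

Consider an arc $tv$ inside $Y$ with $\ell(tv)=\lambda(tv)$. If it lies in no $\delta(X_i)$, then $h(t)=h_t(v)$ and $\kappa=0$. Otherwise $h(t)-h_t(v)<0$ and one end is central, so $\kappa=-1$. In both cases $\kappa=\psi$.

On $\delta(Y)$ put $\sigma=\psi-\kappa$. It equals $\chi_Y$ if the end in $Y$ belongs to some $X_i$. It is $0$ if that end is any other central element, and $\pm1$ if that end is noncentral. A loaded packing has $\kappa(\PP)=0$ and $\psi(\PP)=w$. Therefore
\begin{equation}\label{eq:count}
\sigma(\PP)=\rho(\PP)+w .
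\end{equation}

\smallskip\noindent\emph{Step 2: counting.}
Let $\sigma'_f=\sigma_f\chi_Y(f)$, let $U^+=\{f\in U:\sigma_f=1\}$, and let $j$ be the integer $\sigma(U)-w-m$. If a loaded packing has defect $f$ at $Y$, then (\ref{eq:count}) reads
\begin{equation}\label{eq:count2}
\rho(\PP)=m+j-\sigma'_f .
\end{equation}
Since the pair is uniform, $\mathbb E\rho(\PP)=pm$. Taking expectations gives
\begin{equation}\label{eq:j}
j=\sum_{f\in\delta(Y)}z_f\sigma'_f-qm .
\end{equation}
The arcs of $\delta(Y)$ have total load at most $1-3q<p$. So (\ref{eq:count}) gives $pm<p|U^+|+p$. Thus $m\le|U^+|$ and $qm\le z(U^+)$. Now (\ref{eq:j}) shows that $-1\le j\le1$. If $j=-1$, then $\sigma=-1$ on all of $U$, and the definition of $j$ gives $j\le-3$. Two cases remain.

\emph{Case $j=1$.} By (\ref{eq:j}), $m=0$ and $\sigma=1$ on $U$. Hence $w=|U|-1$. Let the \emph{new sets} be $X_1,\dots,X_r$. Their union is not $Y$. Otherwise, as no edge joins two of them, $w=|U|-r$, which gives $r=1$ and $X_1=Y$.

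\emph{Case $j=0$.} Since $\rho(\PP)\le m$, equation (\ref{eq:count2}) gives $\sigma'_f\ge0$ whenever $z_f>0$. So $|U^+|=\sigma(U)=m+w$, while (\ref{eq:j}) gives $qm\ge q|U^+|$. Thus $w=0$, $r=0$ and $m=|U^+|$. By (\ref{eq:count2}), $\rho(\PP)\ge m-1$. Every edge is avoided by some loaded packing, so $\rho\le1$. Let the only new set be the set $Y_0\ne Y$ of central elements of $Y$. Then $U(Y_0)$ consists of $U\setminus U^+$ and the $m$ edges with $\rho=1$, so $|U(Y_0)|=|U|$.

\smallskip\noindent\emph{Step 3: a better certificate.}
Decrease $\beta_Y$ by $\epsilon$, and increase the weight of each new set by $\epsilon$. This preserves $\sum\beta_X(|U(X)|-1)$ and decreases $\sum\beta_X|X|$.

By Steps 1 and 2, $\ell$ changes by exactly $\epsilon\kappa$ on edges and ports. The same holds for arcs inside $Y$ with $\ell=\lambda$. (For $j=0$, the ends of such an arc are both central or both noncentral.) An arc of $\delta(Y)$ with an end in a new set keeps its length and has $\kappa=0$. Every other arc of $\delta(Y)$ gains $\epsilon\ge\epsilon\kappa$. So for small $\epsilon$ the new lengths are at least $\lambda+\epsilon\kappa$, and every route still has length at least $1$. This contradicts the choice of the certificate.\qed
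\end{proof}

We record some consequences. All ports of a terminal $t$ have the same payoff, denoted by $x_t$. It equals $\hf-\beta_X$ if $t$ lies in a blossom $X$, and $\hf-h(t)$ otherwise. Call $t$ \emph{cheap} if $x_t<\hf$, and \emph{dear} otherwise.

A half-route of $\ell$-length less than $\hf$ enters $G$ at a noncentral vertex, so its port and arc together have length $x_t$. Hence every color is cheap, and $h(v)\le\hf$. A route of an optimal packing has $x$-length at most $1$, so $|h(t)|\le\hf$. Finally, $\beta_X\le\lambda(e)\le\hf$ for $e\in U(X)$.

\begin{Definition}
A \emph{cover} is a pair $(\xi,{\cal K})$, where $\xi\in\{0,\hf,1\}^N$ and ${\cal K}$ is a family of disjoint odd sets, such that $\xi(P)+\hf\sum_{X\in{\cal K}}\chi_X(P)\ge1$ for every route $P$. Its \emph{size} is $\xi(N)$, and its \emph{deficit} is $\sum_{X\in{\cal K}}(|U(X)|-1)/2$.
\end{Definition}

\begin{Theorem}\label{thm:lc}
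Let $\Gamma$ be an MF-game. Its $\LC$-value is minus the least expected deficit of a random cover with expected size $\nu$. The least-core consists of the vectors $\mathbb E\xi$ of the random covers attaining this minimum.
\end{Theorem}

\begin{proof}
By (\ref{eq:odd}), $|\PP|-\xi(\PP)$ is at most the deficit of the cover. So $\varphi(\mathbb E\xi)$ is at most the expected deficit. It remains to write each $x\in\LC(\Gamma)$ as $\mathbb E\xi$ with expected deficit $\varphi(x)$. We round at a random radius, as is done for multiway cuts (cf.\ \cite{GVY}).

Choose $\theta$ uniformly in $(0,\hf)$. Replace each value of $h$ and $\beta$ by $0$ if its absolute value is at most $\theta$, and by $\pm\hf$ according to its sign otherwise. Keep the colors. Let $\lambda^\theta$ be the resulting lengths, let ${\cal K}=\{X:\beta_X>\theta\}$, and put $\xi=\lambda^\theta-\hf\sum_{X\in{\cal K}}\chi_X$ on $N$.

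If $e\in U(X)$ and $X\in{\cal K}$, then $\lambda^\theta(e)=\hf$. Hence $\xi\in\{0,\hf,1\}^N$. For an arc $tv$, the inequality $\ell\ge\lambda$ reads
$$h_t(v)-h(t)-\sum_{X:\,tv\in\delta(X)}\beta_X\ge0 .$$
By Proposition~\ref{prop:flat} it has at most two nonzero terms, so the rounding preserves it. As $\lambda^\theta(P)\ge1$ for every route, $(\xi,{\cal K})$ is a cover. The rounding preserves $\lambda$ and $\beta$ in expectation. So $\mathbb E\xi=x$, and the expected deficit is $\varphi(x)$.\qed
\end{proof}

{\it Remark.} Consider the matching game on the disjoint union of a triangle and an edge, where $\nu=2$. The vector $\xi\equiv\hf$ gives a cover of size $5/2$ and deficit $0$. Taking the triangle as an odd set gives a cover of size $1$ and deficit $1$. Mixing them with weights $2/3$ and $1/3$ gives the nucleolus $(\frac13,\frac13,\frac13,\frac12,\frac12)$. The corresponding PC-game has nucleolus $(\frac15,\dots,\frac15)$. Thus the scaling relation between the two nucleoli found in \cite{FLSS} does not extend to all multi-terminal networks.

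\section{Nucleolus of MF-Games}

We keep the uniform pair $(x,\mu)$ and its blossoms. A \emph{zone} is a component of the graph $(V,\{e\in E:x_e=0\})$. For a zone $Z$, let $T(Z)$ be the set of ends of the loaded routes that meet $Z$. If $T(Z)=\emptyset$, the zone is \emph{idle}. An idle zone is a component of $G$, since edges with a positive payoff are loaded.

Any vertex of a loaded route divides it into two half-routes. For a non-idle zone $Z$, let $d(Z)$ be the least $x$-length of such a half-route ending in $Z$. A terminal $s$ \emph{has access} to $Z$ if $A(s)$ meets $Z$. The following numbers are called \emph{elementary}:
\begin{enumerate}
\item[(E1)] $x_e$, for each player $e$;
\item[(E2)] $1-x(Q)$, for each loaded route $Q$;
\item[(E3)] $1-2d(Z)$, if $|T(Z)|\ge3$;
\item[(E4)] $x_s+d(Z)-1$, if $s$ is dear and has access to the non-idle zone $Z$;
\item[(E5)] $x_s-d(Z)$, if $s$ has access to the non-idle zone $Z$, and $s$ is cheap or $|T(Z)\setminus\{s\}|\ge2$;
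\item[(E6)] $x_s+x_t-1$, if this is nonnegative and $s\ne t$ have access to a common idle zone.
\end{enumerate}
The list depends only on $x$ and $\mu$. The blossoms are needed for the analysis alone.

\begin{Theorem}\label{thm:list}
Let $(x,\mu)$ be a uniform pair. The surplus of every packing is a sum of elementary numbers. Conversely, every elementary number is a sum of surpluses of packings and payoffs $x_e$. In both statements repetitions and empty sums are allowed.
\end{Theorem}

\subsubsection{Loaded routes.}
Put $g(v)=\beta_X$ if the vertex $v$ lies in a blossom $X$, and $g(v)=h(v)$ otherwise. Call an edge $uv$ \emph{crossing} if its ends have two different colors. Then $x_{uv}=g(u)+g(v)>0$ for crossing edges, and $x_{uv}=|g(u)-g(v)|$ for all other edges. In particular, $g$ is constant on each zone.

The central vertices of a loaded route $Q$ are consecutive and are joined by edges of $\ell$-length zero. So they all lie in one blossom $X$, or in none. Every other blossom has $\chi(Q)=0$. Each side of $Q$ contributes $-1$ to $\chi_X(Q)$ if it enters the vertices of $X$ by an arc from a terminal outside $X$. Otherwise it contributes $1$ and has a cheap end. Since $x(Q)\le1=\ell(Q)$, there are two kinds of loaded routes:
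\begin{itemize}
\item \emph{long} routes, with $x(Q)=1$ and $\chi_X(Q)=0$ for all blossoms;
\item \emph{short} routes through a blossom $X$, with $x(Q)=1-2\beta_X$ and cheap ends.
\end{itemize}
By (\ref{eq:sur}), every loaded packing has exactly $(|U(X)|-1)/2\ge1$ short routes through $X$. So the nonzero numbers in (E2) are exactly the numbers $2\beta_X$.

At a vertex $v$ of $Q$, one of the two halves has $x$-length $\hf-g(v)$. The other is at least as long, because $g(v)\ge\beta_X$ along a short route through $X$. Hence
\begin{equation}\label{eq:d}
d(Z)=\hf-g(v)\quad\mbox{for every vertex $v$ of a non-idle zone $Z$.}
\end{equation}

For an arc $su$ put $r(su)=\ell(su)-\lambda(su)\ge0$. If $s$ is cheap, this inequality forces $u$ to have color $s$ or to lie in the same blossom as $s$. If $s$ is dear, it is not a color and lies in no blossom. Substituting the definitions gives
\begin{equation}\label{eq:r}
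r(su)=\begin{cases}x_s-(\hf-g(u))&\mbox{if $s$ is cheap,}\\ x_s+(\hf-g(u))-1&\mbox{if $s$ is dear.}\end{cases}
\end{equation}

From any vertex $u$ of a non-idle zone, follow a path of $G$ up to the first vertex $u^\circ$ on a loaded route. The edges passed are unloaded and have $\ell$-length zero. So $u$ and $u^\circ$ have the same zone, depth and color.

\subsubsection{Making room for another route.}
Call a vertex $v$ \emph{anchored} if $2g(v)$ is a sum of numbers $x_e$ and $2\beta_X$. All central vertices are anchored. If $uv$ is a non-crossing edge with $g(u)\ge g(v)$ and $v$ is anchored, then so is $u$.

\begin{Lemma}\label{lem:supply}
In each of the following cases there are an optimal packing, all of whose routes have cheap ends, and the stated half-routes, such that together they use no player twice.
\begin{enumerate}
\item[\rm(a)] For a vertex $u$ of a non-idle zone and a dear terminal $s$: a half-route of $x$-length $\hf-g(u)$ to $u$ from a terminal other than $s$.
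\item[\rm(b)] For one or two vertices $v_i$ of distinct colors, each an end of a crossing edge: a half-route of $x$-length $\hf-g(v_i)$ to each $v_i$ from the terminal of its color, using only vertices of that color. In this case the packing uses only anchored vertices.
\end{enumerate}
\end{Lemma}

\begin{proof}
Build a single-commodity network. Its nodes are a source, the cheap terminals, the noncentral vertices, and one sink for each blossom. It has the following connections:
\begin{itemize}
\item the ports of the cheap terminals, leaving the source;
\item the loaded arcs $tv$ for which $v$ has color $t$;
\item the loaded edges whose ends have the same color, directed towards smaller depth, and undirected if the depths are equal;
\item for each blossom $X$, the edges of $U(X)$ and a connection from each terminal in $X$, all entering the sink of $X$.
\end{itemize}
Players have capacity one, and the other connections are uncapacitated. A path through a terminal $t$ uses only vertices of color $t$. Its $x$-length is $\hf-g(v)$ if it ends at a vertex $v$. If it ends at the sink of $X$, its $x$-length is $\hf-\beta_X$ and its vertices are anchored.

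Suppose that an integral flow delivers $|U(X)|-1$ units to each blossom $X$. Decompose it into paths and discard cycles. The paths into $X$ arrive through all players of $U(X)$ except one, say $f$. Give a port the color of its terminal, and an edge of $U(X)$ the color of its outer end. A loaded packing with defect $f$ joins the players of $U(X)\setminus\{f\}$ in pairs of different colors, by edge-disjoint paths of $x$-length zero inside $X$. Attach these paths to the flow paths. We obtain $(|U(X)|-1)/2$ routes of $x$-length $1-2\beta_X$ for each $X$, which is an optimal packing.

The two sides of the short routes, averaged over $\mu$, form a flow $b$. It delivers $|U(X)|-1$ units to each $X$, and $b\le p$ on players.

(b) Every loaded route through the crossing edge at $v_i$ is long, and this edge has load $p$. The halves of these routes that end at $v_i$ and avoid that edge average to a flow $f_i$ of value $p$. On players, $b+\sum f_i\le p$, so $b+\sum f_i/p\le1$. Flow integrality now gives the packing and one additional path to each $v_i$.

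(a) Suppose first that $u$ is noncentral. A half of a loaded route gives a path from the source to $u^\circ$. Since $p<1$, we can add a small amount of flow to $b$ along this path. By integrality, some integral flow serves all blossoms and delivers one unit to $u^\circ$. Extend that path to $u$ along unloaded edges. Its terminal is cheap, so it is not $s$.

Suppose next that $u$ is central and in no blossom. A loaded route through $u^\circ$ is long. From a loaded packing containing it, keep the short routes and a half of this route that does not start at $s$. Extend that half to $u$.

Finally let $u\in X$, and write $|U(X)|=2k+1$. As in the first case, some integral flow delivers $2k+1$ units to $X$ and serves the other blossoms. It remains to join $2k$ players of $U(X)$ in pairs of different colors inside $X$, and the last one to $u$.

Form a graph whose vertices are the players of $U(X)$, the edges inside $X$, and a new vertex $\omega$. Two of them are adjacent if they touch a common vertex of $X\cap V$. Here a port touches the access points of its terminal, and $\omega$ touches $u$. The classes are $\{\omega\}$ and the color classes of $U(X)$. We need $k+1$ disjoint ${\cal S}$-paths. Each loaded packing gives $k$ disjoint ${\cal S}$-paths avoiding $\omega$, and every vertex is avoided by one of these families.

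Suppose that $k$ is the maximum, and take a partition as in Lemma~\ref{lem:mader}. Call an edge \emph{inner} if it lies inside a part. A path with an inner edge in $W_i$ contains two vertices of $B_i$. Every maximum family covers $W_0$, so $W_0=\emptyset$. In every maximum family, each path has inner edges in exactly one part, and exactly $\lfloor|B_i|/2\rfloor$ paths have them in $W_i$. On such a path, the start of the first inner edge and the end of the last are two vertices of $B_i$. Each is joined to an end of the path without inner edges.

There is an ${\cal S}$-path from $\omega$: the component of $u$ in $G[X\cap V]$ meets an edge of $U(X)$, or else the last statement of Proposition~\ref{prop:flat} applies. Let the first inner edge of this path start at $a\in B_i$. Then $|B_i|\ge2$, and $a$ is joined to $\omega$ without inner edges. So $a$ cannot be joined to another class without inner edges. It follows that every maximum family avoiding $\omega$ covers $B_i\setminus\{a\}$, a contradiction.\qed
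\end{proof}

\begin{proof}[of Theorem~\ref{thm:list}]
\emph{Surpluses are sums of elementary numbers.} The blossom terms in (\ref{eq:sur}) are nonnegative integer multiples of $2\beta_X$. So it suffices to decompose $\ell(P)-1$ for a route $P$. Let its arcs be $su$ and $tw$. Then
\begin{equation}\label{eq:route}
\ell(P)-1=r(su)+r(tw)+\Big[\sum_{e\in P\cap E}\ell_e-h_s(u)-h_t(w)\Big].
\end{equation}

Suppose that $P$ runs in an idle zone. This zone lies inside a blossom or meets none. If it meets none, then $\ell(P)-1=x_s+x_t-1$, which is in (E6). If it lies in $X$, the bracket is zero, and some $t_0\in X$ has access to the zone. By (\ref{eq:r}), $r(su)$ is $0$ for $s\in X$, and is $x_s+x_{t_0}-1$ otherwise, which is in (E6). The same applies to $r(tw)$.

Otherwise no zone on $P$ is idle. By (\ref{eq:d}) and (\ref{eq:r}), $r(su)$ and $r(tw)$ are elementary. Let $e_1,\dots,e_k$ be the edges of $P$ with positive $\ell$-length. They divide its vertices into $k+1$ stretches, each placed at a single point of the star. Choose vertices $v_0,\dots,v_k$ in these stretches.

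The edge $e_i$ lies on a loaded route, which is monotone. For either way of naming the ends of that route $a_i,b_i$, we have
$$\ell_{e_i}=-h_{a_i}(v_{i-1})-h_{b_i}(v_i)+2\epsilon_i\ell_{e_i}\quad\mbox{with }\epsilon_i\in\{0,1\}.$$
Put $b_0=s$ and $a_{k+1}=t$. Choose the names successively so that $a_i\ne b_{i-1}$ and $b_i\ne t$. This is possible because $b_{i-1}\ne t$: if one order fails, the other works. The bracket in (\ref{eq:route}) becomes
$$\sum_{i=1}^k2\epsilon_i\ell_{e_i}+\sum_{i=0}^k\big(-h_{b_i}(v_i)-h_{a_{i+1}}(v_i)\big).$$
The first sum consists of numbers from (E1) and (E2). A term of the second sum vanishes unless $v_i$ has a color $c$ different from both $b_i$ and $a_{i+1}$. In that case it equals $2h(v_i)=1-2d(Z)$, where $Z$ is the zone of $v_i$, and $c\in T(Z)$. There are three possibilities.
\begin{itemize}
\item If $0<i<k$, then $c,b_i,a_{i+1}$ are three terminals of $T(Z)$. The term is in (E3).
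\item If $i=0<k$, then $s$ is dear and $c,a_1\in T(Z)\setminus\{s\}$. The term and $r(su)$ add up to $x_s-d(Z)$, which is in (E5). The case $i=k>0$ is symmetric.
\item If $k=0$, then $s$ and $t$ are dear. The set $T(Z)$ contains a terminal other than $c$. It differs from $s$ or from $t$, so the previous argument applies at one of the two ends.
\end{itemize}

\smallskip\noindent\emph{Elementary numbers are sums of surpluses and payoffs.} Call such sums \emph{realizable}. The numbers (E1) are realizable by definition. Deleting $Q$ from a loaded packing realizes (E2). Hence $2g(v)$ is realizable for every anchored $v$.

Adding a route $P$ to an optimal packing gives surplus $x(P)-1$. If the part of $P$ in $G$ is only a walk, then $x(P)-1$ is still realizable: shorten the walk to a path and add the payoffs of the removed edges.

(E4) Extend the half-route of Lemma~\ref{lem:supply}(a) by an arc and a port of $s$. The ports of $s$ are unused, since $s$ is dear.

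(E6) One of the terminals, say $t$, is dear. Take a loaded packing in which a port of $s$ is available. Delete its long routes, and add a route from $s$ to $t$ through the idle zone.

(E5) with $s$ cheap. Let $u\in A(s)\cap Z$. If $s$ and $u$ lie in the same blossom, the number is zero. Otherwise $u$ has color $s$, and a loaded route through $u^\circ$ has $s$ as an end. In a loaded packing containing it, keep its port at $s$, but reach $u^\circ$ by the arc $su$ and unloaded edges. The surplus is $x_s-d(Z)$.

It remains to treat (E3), and (E5) with $s$ dear. If the vertices of $Z$ are anchored, then $1-2d(Z)$ is realizable by (\ref{eq:d}). So is $x_s-d(Z)=(x_s+d(Z)-1)+(1-2d(Z))$. Assume therefore that they are not anchored. They then have a common color $c$, and every loaded route meeting $Z$ has $c$ as an end.

For $t\in T(Z)\setminus\{c\}$, follow a loaded route from $Z$ towards its end $t$. It passes through non-anchored vertices of color $c$, and cannot step from such a vertex to a central one. So it leaves these vertices in one of two ways. Either it takes an arc to $t$, which is then dear, or it takes a crossing edge to a vertex of color $t$. The route is long, so this half has $x$-length $1-d(Z)$.

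For (E3), take two such halves with different ends and join them inside $Z$. For (E5), take one such half with $t\ne s$, and join it inside $Z$ to an arc and a port of $s$. The resulting walks have $x$-length $2-2d(Z)$ and $x_s+1-d(Z)$, respectively.

Apply Lemma~\ref{lem:supply}(b) to the vertices reached by the crossing edges, and replace the parts of the walk beyond them by the half-routes of the lemma. This preserves the length. If there is no crossing edge, take instead the short routes of a loaded packing, whose vertices are anchored. The rest of the walk uses only arcs, ports of dear terminals, and edges with a non-anchored end of color $c$. None of these players is used by the packing or by the new half-routes. Hence both numbers are realizable.\qed
\end{proof}

\subsubsection{The algorithm.}
Theorem~\ref{thm:list} concerns numbers at a single point. We now turn it into identities between affine functions.

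\begin{Lemma}\label{lem:generic}
Let $F$ be a polytope such that $(x,\mu)$ is a uniform pair for all $x\in F$. Given $\mu$ and rational points of $F$ that span it affinely, one can compute in polynomial time a family ${\cal A}$ of affine functions, containing all $x_e$, such that on $F$:
\begin{enumerate}
\item the surplus of every packing is a sum of members of ${\cal A}$;
\item every member of ${\cal A}$ is a sum of surpluses and functions $x_e$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The surpluses are affine on $F$, because a loaded packing attains $\varphi$ throughout $F$. The zones are the same at all relative interior points. Beyond that, the list (E1)--(E6) depends only on the signs of polynomially many affine functions. These are $x_s-\hf$, $x_s+x_t-1$, and the differences of the lengths of halves of loaded routes. For $x_s$ we use a fixed port of $s$.

Let $x^0,\dots,x^k$ be the given points, and consider the relative interior points $\sum_ij^ix^i/\sum_ij^i$ for $j=1,2,\dots$. An affine function that is not identically zero on $F$ vanishes for at most $k$ values of $j$. So we can find such a point $x^*$ at which each of the above functions is nonzero, unless it vanishes on all of $F$. On a neighborhood $O$ of $x^*$ in $F$, the elementary numbers are the values of one family ${\cal A}$ of affine functions, which we read off at $x^*$.

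Fix a packing. By Theorem~\ref{thm:list}, at each point of $O$ its surplus equals one of countably many sums of members of ${\cal A}$. Countably many proper affine subspaces of the affine hull of $F$ cannot cover $O$. So one of these equations holds on all of $F$. The second statement follows in the same way.\qed
\end{proof}

\begin{Theorem}\label{thm:nuc}
The nucleolus of an MF-game can be computed in deterministic polynomial time.
\end{Theorem}

\begin{proof}
Use (\ref{eq:lp}) and Lemma~\ref{lem:mu} to compute $\mu$ and points spanning $F=\LC(\Gamma)$. Compute ${\cal A}$ by Lemma~\ref{lem:generic}. Let ${\cal B}$ consist of the functions $e(x,S)+\varphi$ for $S\subseteq N$. Since $\varphi$ is constant on $F$, the nucleolus is the lexicographic maximizer of ${\cal B}$ on $F$.

The function of a coalition $S$ is the surplus of a maximum packing in $S$ plus the payoffs of the unused players of $S$. So it is a sum of members of ${\cal A}$.

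Conversely, if $S$ is the set of players of a packing $\PP$, then $\sur(\PP)$ is the function of $S$ plus the constant $\gamma(S)-|\PP|\ge0$. If $\PP$ is loaded and avoids $e$, then $x_e$ is likewise the function of $S\cup\{e\}$ plus a nonnegative constant.

By Lemma~\ref{lem:lex}, the nucleolus is the lexicographic maximizer of ${\cal A}$ on $F$. The same identities show that $F$ is the set of points of its affine hull at which all members of ${\cal A}$ are nonnegative. We are left with an explicit lexicographic problem of polynomial size, which the standard sequence of linear programs \cite{Kop} solves in polynomial time.\qed
\end{proof}

\subsubsection{PC-games with many terminals.}
The case without blossoms extends the undirected edge version of the result of \cite{FLSS} to any number of terminals.

\begin{Theorem}
The nucleolus of a multi-terminal PC-game can be computed in polynomial time. If $\nu\ge2$ and the MF-game $\Gamma$ has a nonempty core, it equals $\eta(\Gamma)/\nu$.
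\end{Theorem}

\begin{proof}
If some players lie on all routes, the nucleolus divides the payoff equally among them \cite{EGGW}. Otherwise $\nu^*>1$. After scaling by $\nu^*$, the least-core is the set $F$ of optimal solutions in the definition of $\nu^*$. An optimal fractional packing, divided by $\nu^*$, is a distribution $\mu$ on single routes. By complementary slackness, $(x,\mu)$ is a uniform pair for all $x\in F$, with $p=1/\nu^*$ and $\varphi=0$. Both $\mu$ and points spanning $F$ can be computed, using shortest paths for separation.

After scaling and a common shift, the excess of $S$ is $x(S)-1$ if $S$ wins, and $x(S)+\nu^*-1$ if it loses. Each of these is a sum of surpluses, payoffs and a nonnegative constant. Conversely, every surplus is a sum of terms $x(P)-1$, and $x_e$ is the shifted excess of $e$ together with a loaded route avoiding $e$. Lemmas~\ref{lem:lex} and \ref{lem:generic} give the first claim.

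If $\nu=\nu^*\ge2$, then $F$ is the core of $\Gamma$ by Proposition~\ref{prop:core}. The proof of Theorem~\ref{thm:nuc} can then use the same $\mu$ and the same family ${\cal A}$, which gives the second claim.\qed
\end{proof}

\end{document}
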